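# On the Number of Side Conditions Needed for a Unique Solution of the Bellman Equation of LTL Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

When one discount factor in the surrogate reward for linear temporal logic (LTL) objectives equals one, the Bellman equation can have many solutions. For a fixed policy, Xuan, Bozkurt, Pajic and Wang restore uniqueness by requiring zero values on the rejecting bottom strongly connected components (BSCCs). This side condition depends on the unknown model.

We ask how many side conditions, viewed as sets of Q-tables, are needed so that every model has one that leaves its optimal Q-function as the only solution. For $n$ rejecting states, $m$ actions and a nonempty accepting set, the minimum is exactly $(m+1)^n-m^n+1$ for closed convex conditions and exactly $1+\sum_{j<n}m^j$ for closed conditions. For policy evaluation, the $2^n$ BSCC conditions are therefore optimal among closed convex conditions, while $n+1$ closed conditions suffice. For control, selecting a closed condition takes almost as many bits as naming a policy.

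For arbitrary sets and $n,m\ge2$, we show that $\Theta(n+\log\log m)$ bits are necessary and sufficient. If a small error $\varepsilon$ is tolerated, $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ bits remain necessary when $m\ge2$ and $n\ge\log^2(1/\varepsilon)$.

## 1 Introduction

LTL is a common language for the long-run tasks of autonomous systems. On a Markov decision process (MDP), an LTL task reduces to visiting a set of accepting states infinitely often in a product with an automaton (Sickert et al., 2016). When the transition probabilities are unknown, this objective is often replaced by the two-discount surrogate reward of Bozkurt et al. (2020) and passed to reinforcement learning. Several variants discount only at accepting steps (Hahn et al., 2020; Voloshin et al., 2023).

Xuan et al. (2024) observed that the Bellman equation then loses uniqueness. They proved that, for a fixed policy, the value function is the only solution that vanishes on the rejecting BSCCs. Xuan and Wang (2024) proved convergence of dynamic programming under this condition. They also noted an obstacle to extending the analysis to Q-learning: the rejecting BSCCs change with the policy.

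Work on maximal reachability meets the same obstacle. Xuan and Wang (2026) recompute the set of states clamped to zero at each step of policy iteration. Chang and Bansal (2026) study MDPs that are free of maximal end components. Chatterjee et al. (2025) note that zero boundary values do not give uniqueness for maximal reachability. Their certificates use a ranking function checked against the transitions, with or without a witness policy.

These works give sufficient information for excluding spurious solutions. We ask how much information is necessary when it takes the form used by Xuan et al., namely a constraint on the solution. We know of no earlier lower bound for this question. The closest in spirit is Ziegler's (2008) theory of least discrete advice, which counts the cases needed to make a discontinuous problem continuous or computable.

We determine the exact number of closed conditions and of closed convex conditions that are needed. The main construction is a family of MDPs whose solutions imitate a counter: breaking one tie between actions restores all ties at less significant states. We then prove lower bounds for arbitrary conditions, both for exact and for approximate identification.

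## 2 Preliminaries

### 2.1 MDPs with Büchi Objectives

Fix a finite state set $S$, a nonempty set $B\subset S$ of accepting states, and the action set $[m]=\{1,\dots,m\}$. Every action is available at every state. The set $\neg B=S\setminus B$ of rejecting states has size $n\ge1$. A *model* is any transition function $P$ on these sets. The objective is to visit $B$ infinitely often.

A state is *absorbing* if all its actions are self-loops. A BSCC of the Markov chain induced by a policy is *rejecting* if it is disjoint from $B$. We write $\log$ for the logarithm in base two.

### 2.2 Surrogate Reward and Bellman Equation

Fix $\gamma_B\in(0,1)$. The surrogate has reward $R(s)=1-\gamma_B$ and discount $\Gamma(s)=\gamma_B$ on $B$. It has $R(s)=0$ and $\Gamma(s)=1$ on $\neg B$.

For a *table* $Q\in\mathbb R^{S\times[m]}$, put $V_Q(s)=\max_aQ(s,a)$. Let $G_Q(s)$ be the set of maximizing, or *greedy*, actions. The Bellman equation is

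$$Q(s,a)=(F_PQ)(s,a):=R(s)+\Gamma(s)\sum_{s'}P(s,a,s')V_Q(s').\tag{1}$$

For $m=1$, this is the policy evaluation equation of Xuan et al. (2024). The all-one table $\mathbf 1$ solves (1) for every model.

Since rewards are nonnegative, the optimal expected return is the increasing limit $Q_P^*=\lim_KF_P^K(0)$, and it solves (1). Write $V^*=V_{Q_P^*}$. We use two standard facts.

**(F1)** If $Q\ge0$ and $F_PQ\le Q$, then $Q\ge Q_P^*$. This follows from monotonicity of $F_P$.

**(F2)** Suppose all accepting states are absorbing. Let $Q\ge0$ be a solution that vanishes at the absorbing rejecting states. If some $Q$-greedy policy almost surely reaches an absorbing state from every state, then $Q=Q_P^*$. Indeed, $V_Q$ is the value of that policy, so $V_Q\le V^*$, and (F1) gives the reverse inequality.

## 3 Problem Formulation

**Definition 1.** A *side condition* is a set $C\subseteq\mathbb R^{S\times[m]}$.

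- It *identifies* $P$ if $Q_P^*\in C$ and $C$ contains no other solution of (1).
- It *$\varepsilon$-identifies* $P$ if $Q_P^*\in C$ and every solution in $C$ is within $\varepsilon$ of $Q_P^*$ in the maximum norm.

A family of side conditions is *complete* if every model is identified by some member.

For $m=1$, the theorem of Xuan et al. gives a complete family of $2^n$ linear subspaces, one for each possible union of rejecting BSCCs. The logarithm of the family size is the number of bits about the model needed to select a member.

> **Problem Formulation:** Find the minimum size of a complete family of side conditions.

Write $N(n,m)$ for this minimum. Write $N_{\rm cl}(n,m)$ if the conditions must be closed, and $N_{\rm cvx}(n,m)$ if they must be closed and convex. Write $N_\varepsilon(n,m)$ for the minimum under $\varepsilon$-identification by arbitrary sets. Our bounds hold for every $|B|\ge1$ and every $\gamma_B\in(0,1)$.

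Closed conditions are those that pass from iterates to their limits. They are also the zero sets of continuous penalties added to a Bellman loss. Nonempty closed convex conditions are those that admit a unique Euclidean projection.

**Example 1** (cf. Xuan and Wang, 2026)**.** Let $\top\in B$ and $\bot\notin B$ be absorbing. At a rejecting state $s$, action 1 is a self-loop. Action 2 moves to $\top$ with probability $p\in(0,1)$ and to $\bot$ otherwise.

The only rejecting BSCC of the optimal policy is $\{\bot\}$. Yet $Q(s,\cdot)=(c,p)$ gives a solution vanishing at $\bot$ for every $c\ge p$. The further constraint $Q(s,2)\ge Q(s,1)$ restores uniqueness, but it names the optimal action.

**Remark 1.** In the state-value form of the optimality equation, Example 1 has the solutions $V(s)=c\ge p$. Different values of $p$ then need different conditions, so no countable family is complete. This is why we work with Q-tables.

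**Remark 2.** "Take the least nonnegative solution" is not a side condition, since it compares a table with the other solutions for $P$. Neither is a certificate checked against $P$. Our bounds concern constraints on the table. They do not say that $Q_P^*$ is hard to compute or learn.

## 4 Overview of Main Results

**Theorem 1.** For all $n,m\ge1$,

$$N_{\rm cl}(n,m)=1+\sum_{j=0}^{n-1}m^j,\qquad N_{\rm cvx}(n,m)=(m+1)^n-m^n+1.$$

For $m=1$, these numbers are $n+1$ and $2^n$. The family of Xuan et al. is thus exactly optimal among closed convex conditions, and dropping convexity gives an exponential saving.

For $m\ge2$, closed conditions need at least $(n-1)\log m$ bits. An entire policy on the rejecting states takes $n\log m$ bits. A smaller family fails in a way that affects the policy, even without rare transitions.

**Corollary 1.** Let $n,m\ge2$, and let $\mathcal C$ be a family of fewer than $m^{n-1}$ closed conditions. There is a model $P$, with all positive transition probabilities at least $1/(4n)$, for which the following holds. Every $C\in\mathcal C$ containing $Q_P^*$ also contains a solution $Q$ such that, from some state, every $Q$-greedy policy has satisfaction probability $0$, while the optimum is at least $1/2$.

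Conditions that are not closed can reduce the dependence on $m$, but their number remains exponential in $n$.

**Theorem 2.** Always $N(n,m)\ge n+1$, with equality for $m=1$. For $n,m\ge2$,

$$\max\{2^{\lfloor(n-1)/3\rfloor},\ \log m\}\le N(n,m)\le(n+1)\left\lceil2n4^n\ln(m+1)\right\rceil,$$

and hence $\log N(n,m)=\Theta(n+\log\log m)$.

The spurious solutions behind these exponential bounds may be numerically very close to $Q_P^*$. The last theorem shows what a tolerance can save.

**Theorem 3.** For every $\varepsilon>0$, we have $N_\varepsilon(n,m)\le\lceil n/\varepsilon\rceil$. There is an absolute constant $\varepsilon_0>0$ such that, if $m\ge2$, $0<\varepsilon\le\varepsilon_0$ and $n\ge\log^2(1/\varepsilon)$, then

$$\log N_\varepsilon(n,m)\ge\frac{\log(1/\varepsilon)}{25\log\log(1/\varepsilon)}.$$

## 5 Methodology

We first give the upper bounds and then treat each class of conditions. Proofs omitted here are in the Appendix. In all lower bounds, the accepting states are absorbing, $\top$ is one of them, and all tables equal $1$ on $B$. The lower bounds therefore also hold for maximal reachability.

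### 5.1 Complete families

For a model $P$, let $Z=\{s:V^*(s)=0\}\subseteq\neg B$ and $Y=\neg B\setminus Z$. An action at $s$ *keeps* a set $D$ if all its successors lie in $D$. The next lemma is a form of the standard end-component argument (de Alfaro, 1997; Baier and Katoen, 2008).

**Lemma 1.**

(a) There is a $Q_P^*$-greedy map $\pi:Y\to[m]$ such that every nonempty $D\subseteq Y$ contains a state $s$ at which $\pi(s)$ does not keep $D$.

(b) Let $Q\ne Q_P^*$ be a nonnegative solution that vanishes on $Z$. Then some nonempty $D\subseteq Y$ is kept by every $Q$-greedy action at every state of $D$.

It follows that $P$ is identified by the polyhedron

$$C_{Z,\pi}=\{Q\ge0:\ Q(z,\cdot)=0\ \ \forall z\in Z,\quad Q(s,\pi(s))\ge Q(s,a)\ \ \forall s\in Y,\ a\in[m]\}.$$

If $Z=\emptyset$, this set contains $\mathbf 1$, so $Q_P^*=\mathbf 1$. Thus $\{\mathbf 1\}$ and the sets $C_{Z,\pi}$ with $Z\ne\emptyset$ form a complete closed convex family. Its size is $(m+1)^n-m^n+1$.

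Without convexity, the size of $Z$ can replace $Z$ itself. Order the rejecting states. For $0\le j<n$ and $w\in[m]^j$, let $C_w$ be the union of all $C_{Z,\pi}$ for which $|Z|=n-j$ and the values of $\pi$, read in order, spell $w$. This set is closed.

Suppose the pair $(Z,\pi)$ of a model spells $w$, and a solution lies in a piece $C_{Z',\pi'}$ of $C_w$. By (F1), $Z'\subseteq Z$. The sizes agree, so $Z'=Z$ and $\pi'=\pi$. Hence $C_w$ identifies the model. Adding $\{\mathbf 1\}$ gives a complete closed family of size $1+\sum_{j<n}m^j$.

Further savings come from hashing the number of greedy actions, or from rounding the sum of the values.

**Proposition 1.** $N(n,m)\le(n+1)\lceil2n4^n\ln(m+1)\rceil$ and $N_\varepsilon(n,m)\le\lceil n/\varepsilon\rceil$.

### 5.2 The case of closed conditions

We use closedness through the following observation, a finite version of the flags of nested limits in Ziegler (2008).

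**Lemma 2.** Let $\mathcal K$ be a finite family of closed subsets of $\mathbb R^p$. Choose $\eta_1,\dots,\eta_p>0$ in order, each sufficiently small given its predecessors. Then, for all $K\in\mathcal K$ and $0\le i\le p$,

$$\eta\in K\quad\Longrightarrow\quad(\eta_1,\dots,\eta_i,0,\dots,0)\in K.$$

*Proof.* Take $\eta_{i+1}$ so small that every $K$ missing $(\eta_1,\dots,\eta_i,0,\dots,0)$ also misses $(\eta_1,\dots,\eta_{i+1},0,\dots,0)$. ∎

Name the rejecting states $\bot,1,\dots,n-1$. The state $\bot$ is absorbing, and the tables defined below vanish there. Let $\mathcal W$ consist of the words $g\in[m+1]^{n-1}$ in which the occurrences of $m+1$ form a possibly empty prefix. Then $|\mathcal W|=\sum_{j<n}m^j$.

Introduce parameters $\eta_{s,b}$ for $1\le s<n$ and $2\le b\le m$. Order them by increasing $s$ and then by decreasing $b$. Put

$$\lambda_s(v)=\frac12+\frac1{2n}\sum_{1\le u<s}v(u),\qquad e_g(s,a)=\sum_{\max(a,g_s)<b\le m}\eta_{s,b}.$$

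Define a table $T_g$ recursively in $s$ by

$$T_g(s,a)=\begin{cases}0,&g_s=m+1,\\ \lambda_s(v_g)+e_g(s,a),&g_s\le m,\end{cases}\qquad v_g(s)=T_g(s,1).\tag{2}$$

The table is continuous in $\eta$. For positive parameters, its greedy actions at $s$ are exactly those with $a\le g_s$.

When $g_s\ge2$, decrement digit $s$ and reset the later digits to obtain

$$g^s=(g_1,\dots,g_{s-1},\,g_s-1,\,m,\dots,m)\in\mathcal W.$$

A single model can realize all these counter moves at once.

**Lemma 3.** Choose the parameters in order, each positive and sufficiently small. Then every $g\in\mathcal W$ has a model $P_g$ such that:

- all positive transition probabilities are at least $1/(4n)$;
- at each state $s\in[n-1]$, the actions $a<g_s$ are self-loops;
- $Q^*_{P_g}=T_g$, and every $T_{g^s}$ is a solution different from $T_g$.

**Proposition 2.** $N_{\rm cl}(n,m)\ge|\mathcal W|+1$.

*Proof.* Let $\mathcal C$ be a finite family of closed conditions. Choose $\eta$ to satisfy both Lemma 3 and Lemma 2, the latter for the sets $\{\eta:T_g\in C\}$ with $g\in\mathcal W$ and $C\in\mathcal C$.

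Let $g',g\in\mathcal W$ first differ at $s$, with $g'_s<g_s$. Set to zero all $\eta_{s,b}$ with $b<g_s$ and all $\eta_{u,b}$ with $u>s$. These parameters form a final segment of the list. Since $g'_u\le m$ for $u\ge s$, equation (2) shows that this substitution turns $T_{g'}$ into $T_{g^s}$. Lemma 2 gives

$$T_{g'}\in C\quad\Longrightarrow\quad T_{g^s}\in C\qquad(C\in\mathcal C).\tag{3}$$

Thus no member identifies both $P_{g'}$ and $P_g$.

One more condition is needed for the model in which all rejecting states move to $\top$. That condition contains $\mathbf 1$, which is a spurious solution of every $P_g$. ∎

*Proof of Corollary 1.* Restrict the argument to $g\in[m]^{n-1}$. If every such $g$ had a member containing $T_g$ but no $T_{g^s}$, then (3) would make these $m^{n-1}$ members distinct. So there is a $g$ for which every member containing $T_g$ contains some $T_{g^s}$.

The greedy actions of $T_{g^s}$ at $s$ are self-loops of $P_g$. The maximal satisfaction probability at $s$ is $v_g(s)\ge1/2$. ∎

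### 5.3 The case of closed convex conditions

Convexity also forces different zero sets of the same size to use different conditions.

**Proposition 3.** $N_{\rm cvx}(n,m)\ge(m+1)^n-m^n+1$.

The proof places each optimal table in the interior of its condition, relative to a suitable subspace. If two of the chosen models shared a condition, a convex combination would be a spurious solution for one of them.

### 5.4 The case of arbitrary conditions

An arbitrary set can use the digits of the table entries, so limits no longer help. We use a second construction. Let $m\ge2$ and $n\ge3k+1$. For each $i\in[k]$, take a block of three rejecting states $z_i,(i,0),(i,1)$. The other rejecting states, including one named $\bot$, are absorbing.

For $\rho>0$, $v\in\mathbb R^k$ and $\tau\in\{0,1\}^k$, define a table $U_\rho(v,\tau)$. Every entry in block $i$ equals $v_i$, except that action 1 at $(i,1-\tau_i)$ has value $v_i+\rho$. The other rejecting rows are zero.

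**Lemma 4.** Let $v\in[\frac14,\frac12]^k$, $\sigma\in\{0,1\}^k$ and $d\in[\rho,\frac14]^k$. Let $\Pi$ be a nonnegative $k\times k$ matrix with row sums at most $\frac14$, and put $J=(I-\Pi)^{-1}\operatorname{diag}(d)$. There is a model with optimal table $U_\rho(v,\sigma)$ for which $U_\rho(v+Jt,\sigma\oplus t)$ is a solution for every $t\in\{0,1\}^k$.

Here $\oplus$ is addition modulo two. The table $U_\rho$ does not depend on $d$ or $\Pi$, so we may choose these after seeing the conditions.

**Proposition 4.** Always $N(n,m)\ge n+1$. For $n,m\ge2$, also $N(n,m)\ge\max\{2^{\lfloor(n-1)/3\rfloor},\log m\}$.

The exponential bound uses a Ramsey argument to find a box of vectors $v$ on which membership in each condition depends only on $\tau$.

### 5.5 The case of a positive tolerance

The Ramsey argument needs an extremely fine grid. For Theorem 3, we instead choose $J$ randomly on $\ell$ separated scales and gain a constant factor on each. Multiplying gains over separated scales is familiar from distance-avoiding sets (Bukh, 2008).

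Put $k=5\ell^2$ and $M=k^3$. Split $[k]$ into *levels* $I_1,\dots,I_\ell$ of size $5\ell$. For $i\in I_j$, let column $i$ of $J$ be

$$20kM^{2j+1}\mathbf e_i+\xi_i,\qquad \xi_i\text{ uniform on }\{M^{2j+1},\dots,2M^{2j+1}-1\}^k,\tag{4}$$

where $\mathbf e_i$ is a unit vector. Let $(x,\sigma)$ be uniform on $\{0,\dots,M^{2\ell+2}-1\}^k\times\{0,1\}^k$. All these choices are independent.

**Lemma 5.** For all sufficiently large $\ell$ and every $E\subseteq\mathbb Z^k\times\{0,1\}^k$,

$$\Pr\big[(x,\sigma)\in E\ \text{ and }\ (x+Jt,\sigma\oplus t)\notin E\text{ for all }t\in\{0,1\}^k\setminus\{0\}\big]\le2(2/3)^\ell.$$

*Proof of Theorems 1–3.* Theorem 1 follows from Section 5.1 and Propositions 2 and 3. Theorem 2 follows from Propositions 1 and 4 and from $N_{\rm cl}(n,1)=n+1$. Only the lower bound of Theorem 3 remains.

Put $\rho=1/(4M^{2\ell+2})$ and $d_i=20k\rho M^{2j+1}$ for $i\in I_j$. Then $d_i\in[\rho,\frac14]$. By (4),

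$$\rho J=(I+\Xi)\operatorname{diag}(d),$$

where all entries of $\Xi$ lie in $[\frac1{20k},\frac1{10k}]$. The entries of $\sum_{p\ge2}\Xi^p$ are at most $\frac1{90k}$. Hence

$$\Pi:=I-(I+\Xi)^{-1}=\Xi-\Xi^2+\Xi^3-\cdots$$

is nonnegative, with row sums at most $1/9$. Lemma 4, applied with $v_i=\frac14+\rho x_i$, gives a random model. Its solutions indexed by $t\ne0$ are farther than $\rho$ from its optimal table.

Suppose $\varepsilon\le\rho$. For a condition $C$, apply Lemma 5 to

$$E=\{(y,\tau):U_\rho(\tfrac14+\rho y,\tau)\in C\}.$$

It shows that $C$ $\varepsilon$-identifies the random model with probability at most $2(2/3)^\ell$. Therefore $N_\varepsilon\ge\frac12(3/2)^\ell$ whenever $n\ge15\ell^2+1$.

Finally, put $L=\log(1/\varepsilon)$ and $\ell=\lfloor L/(13\log L)\rfloor$. We have $\log(1/\rho)=(12+o(1))\ell\log\ell$. For large $L$, this gives $\varepsilon\le\rho$ and $15\ell^2+1\le L^2\le n$. Thus

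$$\log N_\varepsilon\ge\ell\log\tfrac32-1\ge\frac{L}{25\log L}.\qquad∎$$

## 6 Conclusion

For policy evaluation, the rejecting-BSCC conditions form a smallest complete closed convex family. Without convexity, a single integer between $0$ and $n$ can replace the set of states. For control, there is no such compression: exact uniqueness needs exponentially many side conditions of any kind.

The counts for closed and closed convex conditions are exact. For arbitrary conditions and fixed $m\ge2$, we have only placed the base of the exponential between $2^{1/3}$ and $4$. Whether the $\log\log(1/\varepsilon)$ factor in Theorem 3 can be removed is also open.

## Appendix

### Proof of Lemma 1

**(a)** Suppose a nonempty $D\subseteq Y$ is kept by all $Q_P^*$-greedy actions at its states. Choose $\delta>0$ smaller than $V^*(s)$ and than every positive gap $V^*(s)-Q_P^*(s,a)$, for all $s\in D$. Put $W=V^*-\delta\mathbf 1_D$ and

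$$Q(s,a)=R(s)+\Gamma(s)\sum_{s'}P(s,a,s')W(s').$$

Then $0\le Q\le Q_P^*$, and the $Q_P^*$-greedy entries on $D$ have dropped by exactly $\delta$. So $V_Q\le W$, and hence $F_PQ\le Q$. Now (F1) gives $V^*\le W$, a contradiction.

Starting from $Y$, repeatedly choose a state with a greedy action that does not keep the current set. Assign that action to the state and remove the state. For any nonempty $D\subseteq Y$, the first state of $D$ to be removed has the required property.

**(b)** By (F1), $Q\ge Q_P^*$. Since both solve (1) and differ, $\Delta=\max_s(V_Q-V^*)(s)$ is positive. Let $D$ be the set where the maximum is attained. For $s\in D$ and $a\in G_Q(s)$,

$$\Delta\le Q(s,a)-Q_P^*(s,a)=\Gamma(s)\sum_{s'}P(s,a,s')(V_Q-V^*)(s')\le\Gamma(s)\Delta.\tag{5}$$

Thus $\Gamma(s)=1$ and $a$ keeps $D$. Also $D\cap Z=\emptyset$, because $Q$ vanishes on $Z$. ∎

### Proof of Proposition 1

A *rejecting end component* is a nonempty set $D\subseteq\neg B$, together with a nonempty set of actions keeping $D$ at each of its states, such that the resulting graph is strongly connected. Let $H(s)$ be the set of actions at $s$ that occur in some rejecting end component.

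Every solution $Q$ satisfies $V_Q(s)\ge\sum_{s'}P(s,a,s')V_Q(s')$ on such a component. The minimum of $V_Q$ on the component therefore propagates along its edges, so $V_Q$ is constant there. Hence $H(s)\subseteq G_Q(s)$. Put $h_s=|H(s)|$ and $g_s=|G_{Q_P^*}(s)|$.

Let $Q$ and $D$ be as in Lemma 1(b). A bottom strongly connected component $D'$ of the $Q$-greedy graph on $D$ is a rejecting end component. So $G_Q(s)=H(s)$ on $D'$. By Lemma 1(a), at some $s\in D'$ the action $\pi(s)$ does not keep $D'$, and hence is not in $H(s)$. At that state,

$$|G_Q(s)|=h_s<g_s.\tag{6}$$

Say that a tuple $(K_s)_{s\notin B}$ of subsets of $[m]$ *fits* $(g,h)$ if $g_s\in K_s$ for every $s$, and $h_s\notin K_s$ whenever $h_s<g_s$. A uniformly random tuple fits with probability at least $4^{-n}$. There are at most $(m+1)^{2n}$ pairs $(g,h)$. By a union bound, some list of $\lceil2n4^n\ln(m+1)\rceil$ tuples contains a fitting tuple for every pair.

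For each listed tuple and each $0\le j\le n$, take the condition

$$\{Q\ge0:\ \text{exactly }j\text{ rejecting rows vanish},\quad |G_Q(s)|\in K_s\ \ \forall s\notin B\}.$$

With $j=|Z|$ and a fitting tuple, it contains $Q_P^*$. Every solution in it vanishes on $Z$ by (F1), and therefore equals $Q_P^*$ by (6).

For the second bound, take

$$C_j=\Big\{Q\ge0:\sum_{s\notin B}V_Q(s)\le j\varepsilon\Big\},\qquad1\le j\le\lceil n/\varepsilon\rceil.$$

Use the least $j$ with $Q_P^*\in C_j$. By (F1), every solution in $C_j$ has $0\le V_Q-V^*\le\varepsilon$ on $\neg B$. By the calculation in (5), a positive maximum of $V_Q-V^*$ is attained on $\neg B$. Equation (1) then gives $\|Q-Q_P^*\|_\infty\le\varepsilon$. ∎

### Proof of Lemma 3

Fix $g$. For $g_s\ge2$, the first nonzero coordinate of $v_{g^s}-v_g$ is coordinate $s$. It equals $\eta_{s,g_s}$ if $g_s\le m$, and $1/2$ otherwise. In particular, $T_{g^s}\ne T_g$.

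Fix $u$ with $g_u\le m$. The differences $v_{g^s}-v_g$ with $s<u$ remain linearly independent when restricted to coordinates $1,\dots,u-1$. So there is an affine function $\varphi_{g,u}$ of these coordinates with

$$\varphi_{g,u}(v_g)=1,\qquad\varphi_{g,u}(v_{g^s})=0\quad(s<u,\ g_s\ge2).$$

It depends only on $g$ and on the parameters of states before $u$.

For each action $a\ge g_u$, write

$$f_{u,a}(v):=\lambda_u(v)+e_g(u,a)\varphi_{g,u}(v)=c_0+\sum_{1\le s<u}c_sv(s).$$

Let this action move to $\top$ with probability $c_0$, to $s<u$ with probability $c_s$, and to $\bot$ otherwise. When $e_g(u,a)=0$, these probabilities are $1/2$, $1/(2n)$ and at least $1/n$, respectively. For sufficiently small $\eta_{u,\cdot}$, they are all at least $1/(4n)$, simultaneously for the finitely many $g$ and $a$. Make all remaining actions self-loops. This defines $P_g$.

Let $h$ be $g$ or one of the words $g^s$. We check that $T_h$ solves (1).

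At every state $u$, we have $h_u\ge g_u-1$. So every self-loop is greedy for $T_h$ and satisfies its equation.

Now consider an action $a\ge g_u$. Then $g_u\le m$ and $h_u\le m$, and there are two cases.

- If $h=g$, or $h=g^s$ with $s\ge u$, then $v_h$ and $v_g$ agree before $u$. Thus $\varphi_{g,u}(v_h)=1$, and also $e_h(u,a)=e_g(u,a)$.
- If $h=g^s$ with $s<u$, then $\varphi_{g,u}(v_h)=0$. Also $h_u=m$, so $e_h(u,a)=0$.

In both cases, $f_{u,a}(v_h)=T_h(u,a)$, as required.

Finally, action $g_u$ is $T_g$-greedy at each nonabsorbing state $u$, and it moves only to earlier or absorbing states. By (F2), $T_g=Q^*_{P_g}$. ∎

### Proof of Proposition 3

Name the rejecting states $1,\dots,n$. Describe a table that equals $1$ on $B$ by the coordinates

$$y_{s,b}=Q(s,b-1)-Q(s,b),\qquad2\le b\le m+1,\qquad Q(s,m+1):=0.$$

In these coordinates, each member of a finite complete closed convex family $\mathcal C$ gives a closed convex subset of $\mathbb R^{nm}$.

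**The models.** Consider the $(m+1)^n-m^n$ words $g\in[m+1]^n$ that contain the letter $m+1$. Let

$$W_g=\{y:y_{s,b}=0\text{ whenever }b\le g_s\},$$

and let ${\rm pr}_g$ be the coordinate projection onto $W_g$. Call $y\in W_g$ *admissible* if its free coordinates are positive and have sum less than $1$.

For admissible $y$ with table $Q$, define $P_{g,y}$ as follows. Fix a state $z$ with $g_z=m+1$. At $s$, the actions $a<g_s$ are self-loops. Each action $a\ge g_s$ moves to $\top$ with probability $Q(s,a)$ and to $z$ otherwise. By (F2), the optimal table is $y$.

For each $s$ with $g_s\ge2$, there is a $w\in W_g$ such that

$$y+t(\mathbf e_{s,g_s}+w)\quad\text{is a solution for all }0\le t\le1.\tag{7}$$

If $s\ne z$, take $w=0$. This raises only the self-loop entries at $s$, and no other state moves to $s$. If $s=z$, raise row $z$ to $t$, and replace every entry $q$ of every nonabsorbing row by $q+t(1-q)$. This preserves the ties and the order in those rows, so it gives a solution of the form (7).

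**The choice of points.** Order the coordinates by increasing $s$ and then by decreasing $b$. Apply Lemma 2 to all sets ${\rm pr}_g^{-1}(C)$, choosing $\eta$ with coordinate sum less than $1$.

The boundaries of the closed sets $C\cap W_g$ relative to $W_g$ are nowhere dense in $W_g$. Choose an admissible $y_g$ outside all of them. Take it so close to ${\rm pr}_g\eta$ that every member containing $y_g$ also contains ${\rm pr}_g\eta$.

**Distinctness.** Suppose $C$ identifies both $P_{g,y_g}$ and $P_{g',y_{g'}}$. Let the words first differ at $s$, with $g'_s<g_s$.

Set to zero all coordinates of $\eta$ after $(s,g_s)$, and apply ${\rm pr}_{g'}$. By Lemma 2, the resulting point lies in $C$. It has the form

$$p=\eta_{s,g_s}\mathbf e_{s,g_s}+w',\qquad w'\in W_g.$$

With $\theta=t/\eta_{s,g_s}$, the solution (7) at $y=y_g$ equals

$$\theta p+(1-\theta)\,\frac{y_g+tw-\theta w'}{1-\theta}.$$

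The fraction lies in $W_g$ and tends to $y_g$ as $t\to0$. Since $C$ contains a neighborhood of $y_g$ in $W_g$, convexity puts this spurious solution in $C$ for small $t>0$. This is a contradiction.

Different words therefore need different conditions. None of these contains $\mathbf 1$, so one more is needed, as in Proposition 2. ∎

### Proof of Lemma 4

Let the distribution $\mu_i$ put mass $\Pi_{ij}$ on each $z_j$, mass $v_i-\sum_j\Pi_{ij}v_j\ge0$ on $\top$, and the remaining mass on $\bot$. That remaining mass is at least $1/4$. Obtain $\mu_i'$ from $\mu_i$ by moving mass $d_i$ from $\bot$ to $\top$.

Define the transitions of block $i$ as follows.

- Actions $a\ge2$ at $(i,0)$ and $(i,1)$ move to $z_i$.
- Action 1 at $(i,\sigma_i)$ is a self-loop.
- Action 1 at $(i,1-\sigma_i)$ draws from $\mu_i'$ with probability $\rho/d_i$, and otherwise moves to $z_i$.
- Every action at $z_i$ draws from $\mu_i$ with probability $\rho/(d_i+\rho)$, and otherwise moves to $(i,\sigma_i)$.

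Put $v'=v+Jt$. In the table $U_\rho(v',\sigma\oplus t)$, the state values are

$$V(z_i)=v_i',\qquad V(i,\sigma_i)=v_i'+\rho t_i,\qquad V(i,1-\sigma_i)=v_i'+\rho(1-t_i).$$

Since $(I-\Pi)(v'-v)=\operatorname{diag}(d)t$, the mean of $V$ is $v_i'-d_it_i$ under $\mu_i$ and $v_i'+d_i(1-t_i)$ under $\mu_i'$.

The equations for the first two kinds of action are immediate. The other two are

$$\frac\rho{d_i}\big(v_i'+d_i(1-t_i)\big)+\Big(1-\frac\rho{d_i}\Big)v_i'=v_i'+\rho(1-t_i),\qquad\frac{\rho(v_i'-d_it_i)+d_i(v_i'+\rho t_i)}{d_i+\rho}=v_i'.$$

So the table is a solution.

For $t=0$, choose action 2 at each $(i,\sigma_i)$ and action 1 elsewhere. This policy is greedy. It reaches $\bot$ with positive probability from every block state, so it is absorbed almost surely. By (F2), $U_\rho(v,\sigma)$ is optimal. ∎

### Proof of Proposition 4

**The bound $n+1$.** For $0\le j\le n$, let the first $j$ rejecting states move to $\top$, and make the others absorbing. The optimal table of model $j$ is a spurious solution of every model $i<j$. These models need distinct conditions.

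**The exponential bound.** Let $k=\lfloor(n-1)/3\rfloor\ge1$, and let $\mathcal C$ be a finite complete family. We use the following case of the product Ramsey theorem (Graham et al., 1990). For all $c,k$ there is a $K$ such that every $c$-coloring of $[K]^k$ has a monochromatic box $\prod_i\{a_i,b_i\}$ with $a_i<b_i$.

Take $c=2^{|\mathcal C|2^k}$ and $\rho=1/(4K)$. Color each $v\in\{\frac14+\rho j:j\in[K]\}^k$ by the set

$$\{(C,\tau):U_\rho(v,\tau)\in C\}.$$

Let $\prod_i\{v_i,v_i+d_i\}$ be a monochromatic box. For each $\sigma$, apply Lemma 4 with $\Pi=0$, and let $C_\sigma$ identify the resulting model.

Then $C_\sigma$ contains $U_\rho(v,\sigma)$. For $t\ne0$, it excludes $U_\rho(v+\operatorname{diag}(d)t,\sigma\oplus t)$. Since the box is monochromatic, it also excludes $U_\rho(v,\sigma\oplus t)$. The $2^k$ sets $C_\sigma$ are therefore distinct.

**The bound $\log m$.** This is the usual coloring argument for shift graphs. Make all rejecting states absorbing except one state $s$, and let $\bot$ be one of the absorbing ones. Put $x_a=1/(2a)$. For $g\in[m]$, let $Q_g(s,a)=x_{\max(a,g)}$, with the other rejecting rows zero.

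For $h<g$, define the actions at $s$ as follows.

- An action $a\le h$ is a self-loop.
- An action with $h<a\le g$ stays at $s$ with probability $(x_a-x_g)/(x_h-x_g)$. Conditional on leaving, it moves to $\top$ with probability $x_g$ and to $\bot$ otherwise.
- An action $a>g$ moves to $\top$ with probability $x_a$ and to $\bot$ otherwise.

Both $Q_g$ and $Q_h$ solve (1), and $Q_g$ is optimal by (F2), using action $g$. Some member of a complete family $\mathcal C$ therefore contains $Q_g$ but not $Q_h$. The $m$ tables have distinct membership patterns, so $2^{|\mathcal C|}\ge m$. ∎

### Proof of Lemma 5

All $o(1)$ terms tend to zero as $\ell\to\infty$, uniformly in $E$, the level and the conditioning. If $t\in\{0,1\}^k$ is supported on levels at most $j$, then coordinatewise

$$0\le Jt\le22kM^{2j+1}\le M^{2j+2}.\tag{8}$$

**Cells.** Partition $\mathbb Z^k$ into aligned cubes of side $M^{2j}$. A *$j$-cell* consists of the points $(y,\tau)$ with $y$ in one such cube and with prescribed bits of $\tau$ on levels $j,\dots,\ell$. The $j$-cells refine the $(j+1)$-cells, and $(x,\sigma)$ is uniform on one $(\ell+1)$-cell.

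Call a cell *dense* if $E$ has density at least $2^{-\ell}$ in it. The probability that $(x,\sigma)$ lies in $E$ and in a nondense $j$-cell for some $j\le\ell$ is at most $\ell2^{-\ell}$.

On each dense $j$-cell, let $f_j$ be $\mathbf 1_E$ divided by the density of $E$ in that cell. Put $f_j=0$ elsewhere. Thus $0\le f_j\le2^\ell$, and $f_j$ has mean $1$ on every dense $j$-cell.

**Smoothing.** Fix $y\in\mathbb Z^k$ and bits $\tau^+$ on levels at least $j$. Let $\beta$ be uniform bits on the lower levels, and let $\xi$ be an independent noise vector of level $j$. Let $b(\beta)$ be any integer vector with coordinates in $[0,2M^{2j}]$. Then

$$\mathbb E f_j\big(y+b(\beta)+\xi,(\beta,\tau^+)\big)=\Pr\big[(y+\xi,(\beta,\tau^+))\text{ is in a dense }j\text{-cell}\big]+o(1).\tag{9}$$

To see this, consider the boxes over which $y+b+\xi$ ranges, for $b\in\{0,\dots,2M^{2j}\}^k$. They all contain a common union $U^-$ of aligned cubes and lie in a common union $U^+$. We can take the sizes of $U^-$ and $U^+$, divided by the box size, between $(1-4/M)^k$ and $(1+4/M)^k$.

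Count the points of $U^\pm$ whose cell with upper bits $\tau^+$ is dense, and divide by the box size. Since $f_j\ge0$, both the expectation and the probability in (9) lie between these two numbers. The numbers differ by $O(k/M)=o(1)$.

**One level.** Let $t$ be uniform among binary vectors supported on levels at most $j$, and put

$$X_j=\mathbb E_t\big[\mathbf 1\{t|_{I_j}\ne0\}\,f_j(x+Jt,\sigma\oplus t)\big].$$

The event in the lemma forces $X_j=0$ for every $j$. Let $\mathcal F_j$ be generated by $(x,\sigma)$ and the columns on levels at most $j$. Then $X_j$ is $\mathcal F_j$-measurable.

Let $\bar x$ be the lowest corner of the level-$j$ cube containing $x$. Define $q_j$ as the probability that $(\bar x+Jt,\sigma\oplus t)$ is in a dense $j$-cell. Here $t$ is uniform among binary vectors supported on $I_j$, and the probability is over $t$ and the columns of level $j$. The number $q_j$ depends only on the $j$-cell of $(x,\sigma)$.

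For the first moment of $X_j$, fix $t|_{I_j}\ne0$ and choose $i\in I_j$ with $t_i=1$. Condition on all noise except $\xi_i$. By (8), $x-\bar x$ plus the contribution of the lower levels is a valid shift $b(\beta)$ in (9). Hence

$$\mathbb E[X_j\mid\mathcal F_{j-1}]=q_j+o(1).$$

For the second moment, take independent copies $t,t'$. Except with probability at most $2(3/4)^{5\ell}$, there are $i,i'\in I_j$ with $(t_i,t_i')=(1,0)$ and $(t_{i'},t'_{i'})=(0,1)$. Condition on the level-$j$ bits of $t,t'$ and on all noise except $\xi_i,\xi_{i'}$. The two factors in $X_j^2$ are then independent, and each has mean at most $1+o(1)$ by (9). Therefore

$$\mathbb E[X_j^2\mid\mathcal F_{j-1}]\le1+o(1)+2(3/4)^{5\ell}4^\ell=1+o(1).$$

By Cauchy–Schwarz, there is a deterministic $\zeta=o(1)$, with $\zeta\ge0$, such that

$$\Pr[X_j=0\mid\mathcal F_{j-1}]\le1-q_j^2+\zeta.\tag{10}$$

**Combining levels.** Define the following function of the $j$-cell of $(x,\sigma)$:

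$$\psi_j=\mathbf 1\{\text{the cell is dense}\}\cdot\min\{1,\,1-q_j^2+\zeta\}.$$

Expose the columns level by level and use (10). The probability that all cells of $(x,\sigma)$ on levels $1,\dots,\ell$ are dense and all $X_j$ vanish is at most $\mathbb E\prod_j\psi_j$.

Fix a $(j+1)$-cell, and let $\alpha$ be the fraction of its $j$-cells that are dense. For fixed $J$ and $t$ supported on $I_j$, the map on $j$-cells in the definition of $q_j$ translates the cubes and flips fixed level-$j$ bits. It is injective. By (8), it moves only a fraction $O(k^2/M)=o(1)$ of the $j$-cells out of the $(j+1)$-cell.

The mean of $q_j$ on this cell is therefore at least $\alpha-o(1)$. By Jensen's inequality, the mean of $\psi_j$ there is at most

$$\min\{\alpha,\ 1-\alpha^2+o(1)\}\le\frac{\sqrt5-1}{2}+o(1)\le\frac23.$$

The functions $\psi_{j+1},\dots,\psi_\ell$ are constant on each $(j+1)$-cell. Averaging successively for $j=1,\dots,\ell$ gives $\mathbb E\prod_j\psi_j\le(2/3)^\ell$. The probability in the lemma is thus at most

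$$\ell2^{-\ell}+(2/3)^\ell\le2(2/3)^\ell$$

for sufficiently large $\ell$. ∎
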